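# Oversupervised Principal Components

Claude

*Autonomous unpublished manuscript*

Supervised principal components selects genes by their association with an outcome and then regresses the outcome on the leading principal components of the selected genes. We ask whether this regression gets the signs right. In a one-factor model with imperfect screening, the answer is governed by a single number $D$. When $D>1$, the components after the first predict, in aggregate, in the wrong direction. The second component can be nearly as informative as the first, yet whenever it separates from the noise its fitted sign is wrong with probability tending to 1. We find the best possible limiting accuracy among all rotation-equivariant uses of the selected genes, and attain it by a tuning-free correction that removes part of the outcome from the data. We also exhibit a regime in which supervised principal components regression fails for every threshold and every number of components, while the second component, with its sign reversed, recovers the latent factor consistently.

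KEY WORDS: Latent factor; Microarray; Negative ridge; Screening; Selection bias; Spiked covariance.

## 1. INTRODUCTION

Suppose that $p$ genes are measured on $N$ patients, and that an outcome $Y$ is a noisy indicator of an unobserved cell type $U$. Bair, Hastie, Paul, and Tibshirani (2006) proposed keeping the genes most correlated with $Y$ and regressing $Y$ on the first one or few principal components of those genes. Their consistency theory applies when screening isolates the relevant genes. In practice many irrelevant genes also survive, because their noise happens to resemble the training outcomes. We study a question that this raises: if a supervised principal component increases with the outcome in the training set, does it increase with the outcome in new patients?

A picture suggests that it may not. Viewed as vectors indexed by patients, the selected genes share two directions. One is the latent factor. The other is the outcome itself, put there by the screening. The first component passes between these two directions. The second is perpendicular to the first, so it makes an acute angle with one of them and an obtuse angle with the other. Regression orients it toward the training outcome, and hence away from the factor.

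We show that this picture is correct, that the reversal extends to the rest of the spectrum above a sharp threshold, and that it can be exploited. Bair et al. also considered a mixed variance–covariance criterion, which adds supervision by rewarding covariance with the outcome. Applied after screening, this criterion turns out to be optimal. Above the threshold, however, the reward must be negative.

As far as we know, the sign question has not been raised before. That selection on the training data biases error estimates is well known (Ambroise and McLachlan 2002). Paul, Bair, Hastie, and Tibshirani (2008) and Giglio, Xiu, and Zhang (2023) gave sufficient conditions for the consistency of supervised components, and Azar and Nadler (2024) analyzed screening and principal components computed on separate samples. For unscreened data, Green and Romanov (2024) found the limiting risk of principal components regression, and Lu, Goodhill, and Hu (2026) and Stark, Köstenberger, and Dörnemann (2026) studied optimal spectral filters. Kobak, Lomond, and Sanchez (2020) and Zhao (2026) used negative ridge penalties to undo inflation of eigenvalues, again without screening. Closest to our optimality theorem is the work of Behne and Reeves (2021). They found the Bayes limits of rank-one estimation with side information, and showed that weighted principal components attain the limit in a heteroskedastic Gaussian model. Our results give exact limits for components computed on the same data that selected the genes, which is where the reversal arises.

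Section 2 describes the correction, the model, and an example. Section 3 summarizes the results and Section 4 states them in full. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. REMOVING THE EXCESS SUPERVISION

### 2.1 Description

Let $X$ be the $N\times p$ expression matrix, $y$ the outcome vector, and $e=y/\|y\|$. As in section 9.4 of Bair et al., we use the unnormalized scores $z_j=x_j^Te$. Screening at threshold $t$ keeps the set $S=\{j:|z_j|>t\}$, of size $m$. Write
$$z=X_S^Te,\qquad \hat z=z/\|z\|,\qquad P=I-\hat z\hat z^T,\qquad R=X_S-ez^T .$$
Thus $R$ holds the residuals of the selected genes after regression on $y$.

Let $d_1\ge d_2\ge\cdots$ and $v_1,v_2,\ldots$ be the singular values and right singular vectors of $X_S$. We orient each $v_k$ so that $z^Tv_k\ge0$. The component $X_Sv_k$ then has a nonnegative fitted coefficient, and regression on $K$ components gives gene weights proportional to
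$$w_{t,K}=\sum_{k\le K}\frac{z^Tv_k}{d_k^2}\,v_k .$$

For $c>-1$, let $v(c)$ be the leading eigenvector, oriented in the same way, of
$$X_S^TX_S+c\,zz^T=R^TR+(1+c)zz^T. \tag{1}$$
This is the mixed criterion (28) of Bair et al., applied to the selected genes. They considered $c\ge0$. The value $c=0$ gives the first supervised principal component, and $c\to\infty$ gives the first partial least squares (PLS) direction. Our proposal is as follows:

1. Screen the genes, and compute $z$ and $R$.
2. Compute $\hat a=\|R\hat z\|^2/N-1$ and $\hat b=\|PR^TR\hat z\|^2/(mN)-1$.
3. If $\hat b>\hat a>0$, set
$$1+\hat c=\frac{m+N\hat a(1+\hat a)/(\hat b-\hat a)}{\|z\|^2}. \tag{2}$$
Otherwise set $\hat c=0$.
4. Use $v(\hat c)$ as the vector of gene weights.

### 2.2 The Model

Patients are independent, with
$$X_j=\alpha_jU+\epsilon_j,\qquad j=1,\ldots,p. \tag{3}$$
Here $(U,Y)$ is standard bivariate normal with correlation $\rho\in(0,1)$, and the $\epsilon_j$ are iid $\mathrm N(0,1)$, independent of $(U,Y)$. The loadings are either fixed or drawn independently of these variables. Put $\sigma^2=1-\rho^2$. Once $S$ is specified, $\alpha$ denotes the vector of loadings of the selected genes.

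We measure a weight vector $w$ by
$$s(w)=\frac{\sum_j\alpha_jw_j}{\|w\|}.$$
For a new patient, the correlation of $\sum_jw_jX_j$ with $U$ is $s/\sqrt{1+s^2}$, and its correlation with $Y$ is $\rho$ times as large. Component $k$ has the *wrong sign* if $s(v_k)<0$.

### 2.3 An Example

We take $N=100$, $p=5{,}000$, $\rho^2=.3$, and 50 relevant genes with loading $.5$. These values are patterned on the first simulation of Bair et al. Table 1 evaluates the limiting formulas of Section 4.

*Table 1. Squared Correlation With the Latent Factor in a New Patient*

| $t$ | $m$ | $D$ | First component | Second component | Regression on both | Corrected | $c_*$ |
|---|---|---|---|---|---|---|---|
| 0 | 5,000 | 0 | .63 | – | – | .65 | .11 |
| 1 | 1,619 | 12.4 | .65 | .64 | .47 | .79 | −.55 |
| 2 | 264 | 26.9 | .80 | .72 | .39 | .87 | −.77 |
| 2.5 | 91 | 23.8 | .84 | .49 | .46 | .86 | −.79 |
| 3 | 33 | 12.3 | .81 | .03 | .78 | .82 | −.72 |

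NOTE: Sums over genes are replaced by their expectations; these are not simulation results. The correlations of the second component are negative before squaring. At $t=0$ no second component separates from the noise. The last column is the limit of $\hat c$.

The model has only one factor. Nevertheless, at $t=2$ the second component alone explains 72% of its variance. Adding that component to the regression lowers the explained variance from 80% to 39%, whereas the correction raises it to 87%.

## 3. WHEN ARE THE SIGNS WRONG?

Regress the selected scores on the true loadings, and let $V=\min_\beta\|z-\beta\alpha\|^2/m$ be the residual mean square. Define
$$D=\lim\ (1-\rho^2)\,\|\alpha\|^2\,(V-1). \tag{4}$$
With no screening, or with screening on an independent sample, $V\to1$ and $D=0$. Screening on the same sample can make $V$ much larger. If a fraction $f$ of the selected genes are irrelevant, then $V\ge ft^2$.

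When $m$ and $N$ grow in proportion, we prove the following:

- If a second singular value separates from the noise, then its component has the wrong sign.
- The total contribution of any band of components inside the noise spectrum has the sign of $1-D$.
- If $D\ge1$, then the first component alone is more accurate than one-direction PLS or ridge regression on the selected genes.
- No rotation-equivariant rule is more accurate than $v(\hat c)$, and the limit of $\hat c$ has the sign of $1-D$.

When $m$ is much larger than $N$, the effect can be total. The first component can be useless while the second is perfectly *negatively* correlated with the factor.

## 4. THEORETICAL RESULTS

### 4.1 Setup

All limits are in probability as $N\to\infty$. In Sections 4.1–4.3, $\rho$ is fixed and $S$ may be any function of $y$ and the $p$ scores. We assume that there are finite constants $\omega,\psi,a,\lambda$ such that:

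A1. $\sqrt{N/m}\to\omega>0$ and $\|z\|^2/m\to1+\psi\omega>0$.

A2. $\sigma\,\alpha^T\hat z\to\sqrt a>0$ and $\omega\sigma^2\|P\alpha\|^2\to\lambda>0$.

Thus $\psi$ measures the excess variance of the scores, $a$ the signal that they capture, and $\lambda$ the signal that they miss. By the law of large numbers, both conditions hold if $p/N$ has a finite positive limit, $t$ is fixed, and the $\sqrt N\alpha_j$ are iid from a fixed distribution with finite, nonzero second moment.

Because $V=\|z\|^2\|P\alpha\|^2/(m\|\alpha\|^2)$, definition (4) becomes $D=\psi\lambda-a$. Put $b=a(1+\lambda\omega)$ and
$$\Theta=\begin{pmatrix}\psi+a\omega&\sqrt b\\ \sqrt b&\lambda\end{pmatrix}.$$
Its eigenvalues satisfy
$$\theta_1>\lambda>\theta_2,\qquad \theta_1\theta_2=D,\qquad(\theta_1-\lambda)(\lambda-\theta_2)=b. \tag{5}$$
Define
$$x_k=\frac{d_k^2-m-N}{\sqrt{mN}},\qquad J(\theta)=\theta+\frac1\theta,\qquad F(\theta)=\frac{a(\theta^2-1)}{(\theta-\lambda)^2+b}.$$
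On the scale of the $x_k$, the noise spectrum is $[-2,2]$.

### 4.2 Signs of the Components

**Theorem 1.** Suppose that A1 and A2 hold.

(a) We have $x_i\to J(\max\{\theta_i,1\})$ for $i=1,2$, and $x_3\to2$. If $\theta_i>1$, then $\hat z^Tv_i$ has a positive limit and
$$\sigma s(v_i)\to(-1)^{i-1}\sqrt{F(\theta_i)} .$$

(b) For every interval $I\subset(-2,2)$,
$$\sum_{k:\,x_k\in I}\sigma s(v_k)\,\hat z^Tv_k\ \to\ (1-D)\,\frac{\sqrt a}{2\pi}\int_I\frac{\sqrt{4-x^2}\,dx}{(1+\theta_1^2-\theta_1x)(1+\theta_2^2-\theta_2x)} .$$

Up to a positive factor, the $k$th summand in (b) is the contribution of component $k$ to the covariance between the fitted predictor and a new outcome. Note that $\theta_2>1$ implies $D>1$, but not conversely. The reversal can therefore be present when a scree plot shows only one component.

Many familiar rules keep the fitted signs. They have the form $w_\varphi=\sum_k\varphi(x_k)(z^Tv_k)v_k$ with $\varphi\ge0$. Examples are one-direction PLS, ridge regression with a positive penalty of order $N$, and regression on all components with $d_k^2/N$ above a positive cutoff. We take $\varphi$ bounded, with finitely many discontinuities, none of them at $J(\theta_1)$ or $J(\theta_2)$.

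**Corollary 1.** Suppose that A1 and A2 hold and that $D\ge1$. If $\varphi\ge0$ is positive on a subset of $(-2,2)$ of positive measure, or if $\theta_2>1$ and $\varphi(J(\theta_2))>0$, then
$$\lim s(w_\varphi)<\lim s(v_1).$$

Bair et al. suggested that PLS or ridge regression might also work well after screening. When $D\ge1$, their own choice of a single principal component is strictly better than these rules.

### 4.3 The Best Amount of Supervision

A measurable rule $w(X_S,y)$ is *equivariant* if $w(X_SO,y)=\pm O^Tw(X_S,y)$ for every orthogonal matrix $O$. This class contains principal components regression, ridge regression with a penalty of either sign, PLS with any number of directions, and the mixed criterion. Their tuning parameters may be chosen by cross-validation on $X_S$.

Let $\zeta_*>1$ solve $J(\zeta_*)=x_*$, where $x_*=\lambda+(1+b)/\lambda$, and put
$$F_*=\frac{a\zeta_*}{\zeta_*-\lambda},\qquad c_*=\frac{\omega\,(1-D)}{\lambda(1+\psi\omega)}.$$

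**Theorem 2.** Suppose that A1 and A2 hold.

(a) We have $\hat c\to c_*>-1$ and $\sigma s(v(\hat c))\to\sqrt{F_*}$.

(b) Every equivariant rule satisfies $\sigma|s(w)|\le\sqrt{F_*}+o_P(1)$.

(c) If $\theta_1>1$, then $F(\theta_1)\le F_*$, with equality if and only if $D=1$.

Part (b) holds for each sequence of loadings satisfying the conditions, and does not require a prior. The proof shows that the correction rescales the outcome's share of the data until $D=1$.

*Remark 1.* For $c\ne0$, (1) gives $v(c)\propto(X_S^TX_S-\ell I)^{-1}z$, where $\ell$ is the leading eigenvalue of (1). If $c<0$, then $\ell$ lies between $d_2^2$ and $d_1^2$. So for $D>1$ the best rule is a ridge regression whose negative penalty reverses every component but the first. For related links between ridge regression and covariance criteria, see Björkström and Sundberg (1999).

*Remark 2.* The proofs of Theorem 1 and Theorem 2(a) use the distribution of $(U,Y)$ only through (A.2) below. They remain valid if $e$ is any unit vector, the pair $(e,\mathbf U)$ is independent of the gene noise, and $\|(I-ee^T)\mathbf U\|^2/N\to\sigma^2>0$, where $\mathbf U$ is the vector of latent values. This covers discrete cell types. It also covers unnormalized Cox scores, for which $e$ is proportional to the vector of null martingale residuals.

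### 4.4 A Regime in Which the Second Component Succeeds and the Regression Fails

Now let the loadings be independent, equal to $\pm\tau/\sqrt N$ with probability $\varepsilon/2$ each and to 0 otherwise. All parameters may depend on $N$. Put $\mu=\rho\tau$, which is the typical score of a relevant gene, and
$$\Delta=(p/N)\,\varepsilon^2\tau^2e^{\mu^2}.$$

B1. $\rho$ is bounded away from 1, $\mu\to\infty$, $\mu^2\le\log p$, and $\tau^2\log p=o(N)$.

B2. $\varepsilon\tau^2\exp(2\mu\sqrt{\log p})\to0$.

B3. $\Delta\to0$, $\ \Delta\tau^2e^{-\mu^2}\to0$, and $\Delta\tau^2/\mu\to\infty$.

Condition B2 makes irrelevant genes dominate at every threshold. The three parts of B3 say that the scores are too weak, that the factor is too weak to be seen without screening, and that it is strong after screening.

For any fixed $\rho$, these conditions hold with $p=N^2$, $\tau=(\log p)^{1/4}$, and $\varepsilon$ chosen so that $\Delta=\tau^{-1/2}$. With $\rho\to0$ they hold on an open set of exponents, for example near $N=p^{.1}$, $\varepsilon=p^{-.5}$, $\tau^2=p^{.04}$, and $\mu^2=.04\log p$.

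**Theorem 3.** Suppose that B1–B3 hold.

(a) If $w$ is any function of $y$ and the $p$ scores, then $s(w)\to0$.

(b) Supervised principal components regression fails under every tuning: $\sup_{t\ge0,\,K\ge1}|s(w_{t,K})|\to0$. The same holds for ridge regression after screening, uniformly over thresholds and nonnegative penalties.

(c) At the threshold $t=2\mu$, we have $s(v_2)\to-\infty$. Thus the second component, with its fitted sign reversed, has correlation tending to 1 with $U$ in a new patient.

(d) If also $\tau^2\le\log p$ and B2 holds with $\tau$ in place of $\mu$, then $s(w)\to0$ for every rule that uses at most $N$ genes, however chosen from the training data.

Part (d) includes the lasso, and its conditions hold in the example with fixed $\rho$. Part (a) adapts the impossibility result of Jin (2009) for rare and weak features, and the threshold $2\mu$ is familiar from Donoho and Jin (2009). In their setting the class labels are observed and the scores are sufficient. Parts (b) and (c) show that with a noisy outcome one can predict beyond the limit for score-based rules. The information needed is in the second component, and the regression step fails to use it.

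## 5. DISCUSSION AND LIMITATIONS

Screening turns the outcome into a factor shared by the selected genes. A little of this helps, because it steers the first component. Beyond $D=1$ it pushes real signal into later components, where regression gives it the wrong sign. It is therefore worth checking the signs of later components on held-out patients. A likelihood ratio statistic from a model refit on those patients cannot reveal a reversal.

Several issues remain:

- We assumed one factor and independent Gaussian noise of known variance. In real data, later components may represent further true factors, and our results do not say that their signs are wrong.
- Theorem 2 concerns equivariant rules on a given selected set. Rules that exploit sparsity a second time may do better.
- We measured accuracy by correlation. The overall scale of a predictor must still be calibrated, for example on held-out patients.
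- For fixed $\rho$ the window in B3 is narrow, since $\Delta$ ranges over a factor of at most order $\sqrt{\log p}$. It becomes polynomially wide for weak outcomes.
- We have not studied the finite-sample variability of $\hat c$.

## APPENDIX: PROOFS

### A.1 Preliminaries

Write $\mathbf U=\rho y+\sigma\tilde g$, with $\tilde g$ standard normal and independent of $y$. Rotate the patients so that $e$ is the first coordinate vector. The first row of $X$ then consists of the scores. Given $y$ and the loadings, it is independent of the other rows. Dropping the zero row of $R$, we obtain
$$X_S=\begin{pmatrix}z^T\\R\end{pmatrix},\qquad R=\sigma g\alpha^T+E. \tag{A.1}$$
Given $y$, the loadings, and all scores, the entries of $g\in\mathbb R^{N-1}$ and $E$ are iid $\mathrm N(0,1)$. A further rotation, aligning $g$ with a coordinate axis, gives
$$R^TR=hh^T+W^TW,\qquad h=\sigma\|g\|\alpha+\xi,\qquad\|g\|^2/N\to1, \tag{A.2}$$
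where $\xi\in\mathbb R^m$ and the $(N-2)\times m$ matrix $W$ are independent and standard Gaussian.

In Sections A.2 and A.3 we condition on $y$, the loadings, and the scores. By passing to subsequences, we may treat A1 and A2 as deterministic limits.

For $x\notin[-2,2]$, let $\zeta=\zeta(x)$ be the root of $J(\zeta)=x$ with $|\zeta|>1$. For real $\theta$, Stieltjes inversion shows that $1/(\zeta-\theta)=\int(x-u)^{-1}\pi_\theta(du)$, where
$$\pi_\theta(du)=\frac{\sqrt{4-u^2}\,1_{|u|<2}}{2\pi(1+\theta^2-\theta u)}\,du+1_{|\theta|>1}(1-\theta^{-2})\,\delta_{J(\theta)}. \tag{A.3}$$
These measures are standard for spiked matrices (Noiry 2021). The finite-rank argument below follows Benaych-Georges and Nadakuditi (2011).

**Lemma A.1.** Let $M_0=\{W^TW-(m+N)I\}/\sqrt{mN}$ and $G=(xI-M_0)^{-1}$. For each fixed $k$, the $k$th largest eigenvalue of $M_0$ tends to 2. If $x$ is nonreal or $x>2$, then
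$$m^{-1}\operatorname{tr}G\to\frac1{\zeta+1/\omega},\qquad u^TGu'-\frac{u^Tu'}{\zeta+1/\omega}\to0$$
for vectors $u,u'$ of bounded norm that are independent of $W$.

*Proof.* On this scale, the theorem of Marčenko and Pastur (1967) states that the empirical spectral distribution tends to $\pi_{-1/\omega}$. The theorem of Geman (1980) states that the largest eigenvalue tends to 2. These give the first two claims. By orthogonal invariance, given the spectrum, $u^TGu'$ has mean $u^Tu'\operatorname{tr}G/m$ and variance $O(\|G\|^2/m)$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

From (A.2),
$$h^T\hat z/\sqrt N\to\sqrt a,\qquad\|Ph\|^2/m\to1+\lambda\omega,\qquad\sigma\alpha^TPh/\sqrt N\to\lambda/\omega.$$
Let $Q$ have the orthonormal columns $\hat z$ and $Ph/\|Ph\|$. Then
$$M:=\frac{X_S^TX_S-(m+N)I}{\sqrt{mN}}=M_0+QBQ^T,$$
where $B$ is nonnegative definite and
$$B\to\Theta+\omega^{-1}I,\qquad \sigma\alpha^TQ\to\big(\sqrt a,\ \lambda/\sqrt{1+\lambda\omega}\big).$$

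*Eigenvalues.* Fix $x>2$. With probability tending to 1, $G$ is positive definite. By Sylvester's law of inertia, the number of eigenvalues of $M$ above $x$ then equals the number of eigenvalues of $B^{1/2}Q^TGQB^{1/2}$ above 1. The latter eigenvalues tend to $(\theta_i+1/\omega)/(\zeta+1/\omega)$. Also $M\succeq M_0$. With Lemma A.1, this gives the limits of $x_1$, $x_2$, and $x_3$.

*Spectral measures.* For nonreal $x$ we have $(xI-M)^{-1}Q=GQ(I-BQ^TGQ)^{-1}$. Hence, for $u=\hat z$ or $u=\alpha$,
$$u^T(xI-M)^{-1}Q-u^TQ(\zeta I-\Theta)^{-1}\to0.$$
The first column of $(\zeta I-\Theta)^{-1}$ is $(\zeta-\lambda,\sqrt b)^T/\chi(\zeta)$, where $\chi(\zeta)=(\zeta-\theta_1)(\zeta-\theta_2)$. Therefore
$$\hat z^T(xI-M)^{-1}\hat z\to\frac{\zeta-\lambda}{\chi(\zeta)},\qquad\sigma\alpha^T(xI-M)^{-1}\hat z\to\frac{\sqrt a\,\zeta}{\chi(\zeta)}.$$
Since $z$ lies in the row space of $X_S$, the left sides are the Stieltjes transforms of
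$$\hat\nu_0=\sum_k(\hat z^Tv_k)^2\delta_{x_k},\qquad\hat\nu=\sum_k\sigma s(v_k)(\hat z^Tv_k)\delta_{x_k}.$$
By partial fractions, the right sides are the transforms of
$$\nu_0=\frac{(\theta_1-\lambda)\pi_{\theta_1}+(\lambda-\theta_2)\pi_{\theta_2}}{\theta_1-\theta_2},\qquad\nu=\sqrt a\,\frac{\theta_1\pi_{\theta_1}-\theta_2\pi_{\theta_2}}{\theta_1-\theta_2}.$$

The random measures have bounded total variation and, with probability tending to 1, are supported in a fixed compact set. The functions $u\mapsto(x-u)^{-1}$ span a dense subspace of the continuous functions on that set. So integrals of continuous functions converge. By the Cauchy–Schwarz inequality, $|\hat\nu|(H)\le\sigma\|\alpha\|\hat\nu_0(H)^{1/2}$ for every set $H$. Convergence therefore extends to bounded functions with finitely many discontinuities, none at an atom of $\nu_0$.

Part (b) now follows from (A.3) and the identity
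$$\theta_1(1+\theta_2^2-\theta_2x)-\theta_2(1+\theta_1^2-\theta_1x)=(\theta_1-\theta_2)(1-\theta_1\theta_2).$$

If $\theta_i>1$, then with probability tending to 1 a small interval around $J(\theta_i)$ contains $x_i$ and no other eigenvalue. Thus
$$(\hat z^Tv_i)^2\to\frac{(1-\theta_i^{-2})|\theta_i-\lambda|}{\theta_1-\theta_2},\qquad\sigma s(v_i)\,\hat z^Tv_i\to(-1)^{i-1}\frac{\sqrt a\,\theta_i(1-\theta_i^{-2})}{\theta_1-\theta_2}. \tag{A.4}$$
By (5), $|\theta_i-\lambda|(\theta_1-\theta_2)=(\theta_i-\lambda)^2+b$. Dividing the second limit by the square root of the first proves (a).

For the corollary, $D\ge1$ implies $\theta_1>1$ and $\theta_2>0$. So $\nu$ is nonpositive away from $J(\theta_1)$. Now
$$\sigma s(w_\varphi)\to\int\varphi\,d\nu\Big/\Big(\int\varphi^2d\nu_0\Big)^{1/2}.$$
If the numerator is nonpositive, the claim is immediate. Otherwise, restrict both integrals to the atom at $J(\theta_1)$. This does not decrease the numerator, strictly decreases the denominator, and gives the ratio $\sqrt{F(\theta_1)}$. ∎

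### A.3 Proof of Theorem 2

*Part (c).* The definition of $\zeta_*$ gives $(\zeta_*-\lambda)(\lambda-1/\zeta_*)=b$. Hence $1/\zeta_*<\lambda<\zeta_*$ and
$$F(\zeta_*)=F_*,\qquad(F_*-a)\zeta_*=\lambda F_*,\qquad1+(1+\lambda\omega)F_*=\lambda\zeta_*. \tag{A.5}$$
For $\theta>1$, the derivative $F'(\theta)$ has the sign of
$$\theta\{(\theta-\lambda)^2+b\}-(\theta^2-1)(\theta-\lambda)=\lambda\theta\{x_*-J(\theta)\}.$$
So $\zeta_*$ is the unique maximizer of $F$ on $(1,\infty)$. Next, $x_*-\operatorname{tr}\Theta=(1-D)/\lambda$, which gives
$$\chi(\zeta_*)=(1-D)(\zeta_*/\lambda-1).$$
Because $\zeta_*>\lambda>\theta_2$, we have $\theta_1=\zeta_*$ exactly when $D=1$.

*Part (a).* We have
$$1+c_*=\frac{1+\omega(1+a)/\lambda}{1+\psi\omega}>0. \tag{A.6}$$
Section A.2 treated $z$ as a deterministic vector, so it applies with $\sqrt{1+c_*}\,z$ in place of $z$. This leaves $a$, $\lambda$, and $\omega$ unchanged and replaces $\psi$ by $(1+a)/\lambda$. The new matrix $\Theta$ has determinant 1, and so has eigenvalues $\zeta_*$ and $1/\zeta_*$. The two leading normalized eigenvalues of (1) therefore tend to $x_*$ and 2. By (A.4),
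$$\sigma s(v(c_*))\to\sqrt{F_*},\qquad\{\hat z^Tv(c_*)\}^2\to a/F_*. \tag{A.7}$$

By (A.2), $\|R\hat z\|^2=(h^T\hat z)^2+\|W\hat z\|^2$, so $\hat a\to a$. Also,
$$PR^TR\hat z=(h^T\hat z)Ph+PW^TW\hat z.$$
Given $h$ and $W\hat z$, the last term is $\mathrm N(0,\|W\hat z\|^2P)$. Hence $\hat b\to b$. Comparing (2) with (A.6) shows that $\hat c\to c_*$. Because the limiting eigenvalue gap $x_*-2$ is positive, $\|v(\hat c)-v(c_*)\|\to0$.

*Part (b).* Write $\alpha=s_0\hat z+\beta$, with $s_0=\alpha^T\hat z$ and $\beta=P\alpha$, and put $r=\|\beta\|$. Apply to the genes a uniformly random orthogonal transformation that fixes $z$. For an equivariant rule this leaves $|s(w)|$ unchanged. So we may assume that $\beta$ is uniform on the sphere of radius $r$ in $z^\perp$, and study its posterior distribution given $R$.

Let $M_\perp$ be the compression of $M$ to $z^\perp$, and let $q=PM\hat z$. The matrix $M_\perp$ is a rank-one perturbation, by $Ph$, of a normalized Wishart matrix. By the argument of Section A.2, its largest eigenvalue tends to $J(\max\{\lambda,1\})<x_*$. By Lemma A.1 and interlacing,
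$$m^{-1}\operatorname{tr}(x_*I-M_\perp)^{-1}\to\omega/(1+\omega\zeta_*).$$

Put $w(x)=\hat z+(xI-M_\perp)^{-1}q$. Rescaling $z$ changes neither $M_\perp$ nor $q$. Projecting the eigenvector equation for $v(c_*)$ onto $z^\perp$ thus gives $v(c_*)=\{\hat z^Tv(c_*)\}\,w(\tilde x)$, where $\tilde x\to x_*$. By (A.7), $\|w(x_*)\|^2\to F_*/a$.

The rows of $R$ are iid $\mathrm N(0,I+\sigma^2\alpha\alpha^T)$. On the sphere, the likelihood is therefore proportional to $\exp(\kappa\|R\alpha\|^2/2)$, with $\kappa=\sigma^2/(1+\sigma^2\|\alpha\|^2)$. Since $\|\beta\|$ is constant there, the posterior density is proportional to the restriction to the sphere of the $\mathrm N(\beta_0,\Sigma)$ density, where
$$\beta_0=s_0(x_*I-M_\perp)^{-1}q,\qquad\Sigma=\{\kappa\sqrt{mN}\,(x_*I-M_\perp)\}^{-1}.$$
This Gaussian distribution already has the correct radius. Indeed, by (A.5),
$$\sigma^2(\|\beta_0\|^2+\operatorname{tr}\Sigma)\to F_*-a+\frac{1+a+\lambda/\omega}{1+\omega\zeta_*}=\frac\lambda\omega=\lim\sigma^2r^2 .$$

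There is a constant $C$ such that, with probability tending to 1, $\|\Sigma\|\le C/N$ and the Gaussian log-density is $CN$-Lipschitz on the ball of radius $2r$. The Gaussian variance of $\|\beta\|^2$ is $O(1/N)$. So for any small fixed $\delta>0$, the shell $|\|\beta\|-r|\le\delta$ has Gaussian probability at least $1/2$, with probability tending to 1.

For a subset $H$ of the sphere, let $H_\delta$ be the part of the shell that projects radially onto $H$. Radial projection changes the density by a factor of at most $e^{CN\delta}$. Integration in polar coordinates then gives
$$\mathbb P(\beta\in H\mid R)\le2e^{2CN\delta}\,\mathrm N(\beta_0,\Sigma)(H_\delta).$$
Fix $\eta>0$ and take $\delta<\min\{\eta,\eta^2/(4C^2)\}$. Uniformly over unit vectors $u$,
$$\mathbb P\{|u^T(\beta-\beta_0)|>2\eta\mid R\}\le4\exp\{2CN\delta-N\eta^2/(2C)\}\to0.$$
Take $u=w/\|w\|$, which is fixed given $R$. Since $s_0\hat z+\beta_0=s_0w(x_*)$, we conclude that
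$$\sigma|s(w)|\le\sigma s_0\|w(x_*)\|+o_P(1)=\sqrt{F_*}+o_P(1).\qquad∎$$

### A.4 Proof of Theorem 3

Put $\tilde\mu=\tau\,\mathbf U^Te/\sqrt N$. Then $\tilde\mu-\mu=O_P(\tau/\sqrt N)$, so $\tilde\mu^2-\mu^2\to0$ by B1. Given $(\mathbf U,y)$, the pairs $(\alpha_j,z_j)$ are iid, and $z_j$ given $\alpha_j$ is $\mathrm N(\tilde\mu\operatorname{sign}\alpha_j,1)$. Let $\mathcal F$ be generated by $\mathbf U$, $y$, and the scores. Given $\mathcal F$ the loadings are independent, with means
$$\bar\alpha_j=\frac\tau{\sqrt N}\,\frac{\varepsilon e^{-\tilde\mu^2/2}\sinh(\tilde\mu z_j)}{1-\varepsilon+\varepsilon e^{-\tilde\mu^2/2}\cosh(\tilde\mu z_j)}.$$

*Part (a).* The last denominator is the density of $z_j$ relative to $\mathrm N(0,1)$, and it is at least $1-\varepsilon$. Hence
$$\mathbb E\Big(\sum_{j\le p}\bar\alpha_j^2\,\Big|\,\mathbf U,y\Big)\le\frac{p\,\varepsilon^2\tau^2\sinh(\tilde\mu^2)}{N(1-\varepsilon)}=O_P(\Delta).$$
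For $\mathcal F$-measurable $w$, it follows that $\mathbb E\{s(w)^2\mid\mathcal F\}\le\sum_j\bar\alpha_j^2+\tau^2/N\to0$.

*Part (d).* With probability tending to 1, $\max_j|z_j|\le\tilde\mu+\sqrt{2\log p}$. Since $\mu^2\le\log p$, we then have, with probability tending to 1,
$$\max_j\mathbb P(\alpha_j\ne0\mid\mathcal F)\le\frac{\varepsilon}{1-\varepsilon}\,e^{\tilde\mu^2/2+\tilde\mu\sqrt{2\log p}}\le\bar\pi:=2\varepsilon e^{2\mu\sqrt{\log p}}. \tag{A.8}$$
Now condition on $(\mathbf U,y,X)$ instead. The sufficient statistic for $\alpha_j$ is $x_j^T\mathbf U/\|\mathbf U\|$, and the same calculation gives (A.8) with $\tau$ in place of $\mu$. For any data-dependent set $T$ of at most $N$ genes, the conditional mean of $\sum_{j\in T}\alpha_j^2$ is thus at most $2\varepsilon\tau^2e^{2\tau\sqrt{\log p}}\to0$. This sum bounds $s(w)^2$ when $w$ is supported on $T$.

*Part (b).* Thresholding produces at most $p$ nonempty sets, all $\mathcal F$-measurable. There is a deterministic sequence $\delta\to0$ such that, with probability tending to 1, the following hold for all of these sets:

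(i) $|\alpha^T\hat z|\le\delta$.

(ii) $\|\alpha\|^2\le\delta(1+m/N)$.

(iii) $\|g\|\le2\sqrt N$, $\|E\hat z\|\le2\sqrt N$, and $\|E\alpha\|\le2\sqrt N\|\alpha\|$. If $m\ge N$, all $N-1$ singular values of $E$ lie within $2\sqrt N$ of $\sqrt m$.

Each follows from a union bound. For (i), Hoeffding's inequality bounds $|(\alpha-\bar\alpha)^T\hat z|$ by $2\tau\sqrt{\log p/N}$, except with conditional probability $2p^{-2}$; and $\|\bar\alpha\|\to0$ uniformly by part (a). For (ii), (A.8) and Chernoff's inequality bound the number of relevant genes in $S$ by $2\bar\pi m+2\log p$, except with conditional probability $p^{-2}$. For (iii), $E$ is independent of $\mathcal F$ and the loadings, and each bound fails with probability exponentially small in $N$, while $\log p=o(N)$. Here we use the fact that, for $n\le m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001).

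Since $\varepsilon\mu^2\to0$, we may also assume that $p/2\le\sum_jz_j^2\le2p$, and that more than $p/4$ of the $|z_j|$ exceed 1.1.

Let $u_k$ be the left singular vectors of $X_S$. Up to scale, every rule in (b) has the form
$$w=\sum_kc_k\frac{u_k^Te}{d_k}\,v_k,\qquad c_1=1,\quad|c_k|\le1.$$

If $m\le N/\sqrt\delta$, then $s(w)^2\le\|\alpha\|^2\le2\sqrt\delta$. So suppose that $m>N/\sqrt\delta$. Then $N/m\to0$ and $N\|\alpha\|^2/m\to0$ uniformly. Let $X_0$ be obtained from (A.1) by replacing $R$ with $RP$. Then $\|X_S-X_0\|=\|R\hat z\|\le3\sqrt N$. The matrix $X_0$ has singular value $\|z\|$, with singular vectors $e$ and $\hat z$. Its other $N-1$ singular values are $\sqrt m\{1+o(1)\}$. We distinguish two cases.

If $m\le p/4$, then $\|z\|\ge1.1\sqrt m$, so the leading singular value of $X_0$ is separated by a gap of at least $\|z\|/12$. By the theorem of Wedin (1972), the leading singular vectors move by at most a constant times the norm of the perturbation divided by the gap. Thus $\|u_1-e\|$ and $\|v_1-\hat z\|$ are $O(\sqrt N/\|z\|)$, and so is $\{\sum_{k\ge2}(u_k^Te)^2\}^{1/2}$. Also $|d_1-\|z\||\le3\sqrt N$ and $d_N\ge\sqrt m/2$. It follows that $\|z\|w=\hat z+O(\sqrt{N/m})$ in norm, and so
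$$|s(w)|=O\big(\delta+\|\alpha\|\sqrt{N/m}\big)\to0.$$

If $m>p/4$, then $m/2\le\|z\|^2\le8m$, and again $d_N\ge\sqrt m/2$. Since $w$ lies in the row space of $X_S$,
$$|s(w)|\le\frac{\|X_S\alpha\|}{d_N}=O\big(\delta+\|\alpha\|^2\sqrt{N/p}+\|\alpha\|\sqrt{N/m}\big).$$
Here $\|\alpha\|^2\le\sum_{j\le p}\alpha_j^2=O_P(p\varepsilon\tau^2/N)$. The square of the middle term is therefore $O_P(\Delta\tau^2e^{-\mu^2})$, which tends to 0. This proves (b).

*Part (c).* Let $t=2\mu$, let $k$ be the number of relevant genes selected, and put $L=\|\alpha\|^2=\tau^2k/N$. Given $(\mathbf U,y)$, both $k$ and $m$ are binomial. By Mills's ratio and B2, their means have the orders
$$k\asymp p\varepsilon e^{-\mu^2/2}/\mu,\qquad m\asymp pe^{-2\mu^2}/\mu.$$
At these orders,
$$L^2N/m\asymp\Delta\tau^2/\mu\to\infty,\qquad LN/m\asymp\varepsilon\tau^2e^{3\mu^2/2}\to0. \tag{A.9}$$
These relations force $L\to\infty$ and $m/N\to\infty$. Both binomial means therefore diverge, and (A.9) holds for the realized counts.

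For a selected relevant gene, $z_j\operatorname{sign}\alpha_j$ has conditional mean of order $\mu$ and second moment $O(\mu^2)$. Also $4\mu^2m\le\|z\|^2=O_P(\mu^2m)$. Hence $\alpha^T\hat z\asymp\tau k/\sqrt{Nm}\asymp\sqrt{\Delta/\mu}$, and so
$$\alpha^T\hat z\to0,\qquad\sqrt N\,\alpha^T\hat z\to+\infty. \tag{A.10}$$

Put $A=RPR^T$ and $f=R\hat z=\sigma(\alpha^T\hat z)g+E\hat z$. Then $\|f\|^2=O_P(N)=o_P(LN)$. In operator norm,
$$A=mI+\sigma^2\|P\alpha\|^2gg^T+O_P(\sqrt{mN}+N\sqrt L)=mI+\sigma^2Lgg^T+o_P(LN). \tag{A.11}$$
Moreover,
$$X_SX_S^T=\begin{pmatrix}\|z\|^2&\|z\|f^T\\ \|z\|f&A+ff^T\end{pmatrix}.$$
Let $\ell=d_2^2$, with unit eigenvector $(u_0,u)$. By interlacing, $\ell=m\{1+o_P(1)\}$. Eliminating $u_0$ gives
$$u_0=-\frac{\|z\|\,f^Tu}{\|z\|^2-\ell},\qquad(A-\gamma ff^T)u=\ell u,\qquad\gamma=\frac\ell{\|z\|^2-\ell}\in(0,1). \tag{A.12}$$

The matrix $X_SX_S^T-\ell I$ has at most one positive eigenvalue, and its first diagonal entry is positive. Its Schur complement $A-\gamma ff^T-\ell I$ is therefore nonpositive definite. So $\ell$ is the largest eigenvalue of $A-\gamma ff^T$.

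By (A.12), $u_0=O_P(\sqrt N/\|z\|)$. By (A.11), we can choose the sign of the eigenvector so that $\|u-g/\|g\|\|\to0$. The corresponding right singular vector $v=(u_0z+R^Tu)/\sqrt\ell$ satisfies
$$\alpha^Tv=\frac{u_0\alpha^Tz+\sigma L\,g^Tu+u^TE\alpha}{\sqrt\ell}=\sigma L\sqrt{N/m}\,\{1+o_P(1)\}\to+\infty.$$

It remains to show that $z^Tv=\sqrt\ell\,u_0$ is negative. Let $\ell'\ge\ell$ be the largest eigenvalue of $A$, with unit eigenvector $u'$ oriented so that $g^Tu'>0$. By (A.11), $\ell'$ is simple and $u^Tu'\to1$. The vector $E\hat z$ is independent of $(g,EP)$, and hence of $u'$. So by (A.10),
$$f^Tu'=\sigma(\alpha^T\hat z)\,g^Tu'+O_P(1)\to+\infty.$$
Taking the inner product of the second equation in (A.12) with $u'$ gives
$$(\ell'-\ell)\,u^Tu'=\gamma\,(f^Tu')(f^Tu).$$
Thus $f^Tu\ge0$ with probability tending to 1. Equality would give $Au=\ell'u$, making $u$ parallel to $u'$ and contradicting $f^Tu'>0$. Hence $u_0<0$. Our orientation convention then makes $v_2=-v$, and $s(v_2)\to-\infty$. ∎
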